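\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Mup}{\overline{M}}
\newcommand{\Mlo}{\underline{M}}
\allowdisplaybreaks

\title{The Maximum Load of Repeated Balls-into-Bins on All Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{repeated balls-into-bins} process, $m$ balls occupy $n$ bins, and in every round each non-empty bin passes one ball to a uniformly random bin. For $n\le m\le\poly(n)$, Los and Sauerwald determined up to constant factors the largest load seen during polynomially many rounds. We find the leading constant and remove both polynomial restrictions.

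Let $m\ge n$ and $\rho=m/n$. Start from any configuration, wait at least $Cm^2/n$ rounds, and observe the process for $T$ further rounds. Put $\Lambda=\log(n+nT/\rho^2)$. For an explicit rate $\alpha=\Theta(1/\rho)$, the following estimates hold in probability as $n\to\infty$, uniformly in $m$.
\begin{itemize}
\item The largest load observed is $\Lambda/\alpha\pm O(\rho)$ if $\Lambda\le n^{1/3}$, and $(1+o(1))\Lambda/\alpha$ if $\Lambda=o(n)$. In particular, the process stabilizes at load $\Theta(m/n\cdot\log n)$ also for superpolynomial $m$, a case left open by Los and Sauerwald.
\item For every $T$, the smallest value taken by the maximum load is $\alpha^{-1}\log(n/\Gamma)\pm O(\rho)$, where $\Gamma=\min\{n,1+\log(1+T/\rho^2)\}$. This gives a sharp lower bound that holds in all observed rounds at once.
\item For every $T$, including exponentially large ones, the largest load observed is $(1+o(1))k_*$, where $k_*\le m$ is given by an explicit integral. If $m/n\to\infty$, then $k_*=(1+o(1))\,m(1-e^{-\Lambda/n})$.
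\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Balls-into-bins processes are a basic model of randomized load balancing, and their quality is usually measured by the maximum load. For the classical sequential processes this quantity is known very precisely. If each ball goes to the less loaded of two random bins, for example, the maximum load is $m/n+\log_2\log n+O(1)$, however large the number $m$ of balls is compared with the number $n$ of bins~\cite{ABKU99,BCSV06}. When balls keep moving, the maximum load fluctuates forever. The natural question is then which range it covers during a given number of rounds.

We answer this question for the \emph{repeated balls-into-bins (RBB)} process of Becchetti, Clementi, Natale, Pasquale and Posta~\cite{BCNPP19}. In one round of this process, all non-empty bins simultaneously release one ball, and the released balls land in independent uniformly random bins. The resulting Markov chain is not reversible, and no formula for its stationary distribution is known. For $m=n$, it was shown in~\cite{BCNPP19} that the maximum load drops to $O(\log n)$ within $O(n)$ rounds and stays there for polynomially many rounds.

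The closest earlier work is that of Los and Sauerwald~\cite{LS23}, who treated $n\le m\le n^k$ for constant $k$. They proved that, with high probability, an interval of $\Theta((m/n)^2\log^4n)$ rounds contains a round with maximum load at least $0.008\cdot\frac mn\log n$. They also proved that after $O(m^2/n)$ rounds the maximum load stays below $C_k\cdot\frac mn\log n$ for $m^2$ rounds. For larger $m$ they showed that a load of $O(\frac mn\log m)$ is reached at some round, and they asked for a stabilization result in that range.

\medskip\noindent\textbf{Our Results.}
Let $m\ge n$ be arbitrary and $\rho:=m/n$. For $r>0$, define $\lambda(r)\in(0,1)$ and $\alpha(r)>0$ by
\begin{equation}\label{eq:rates}
\lambda(r):=1+r-\sqrt{1+r^2},\qquad \lambda(r)\cdot\big(e^{\alpha(r)}-1\big)=\alpha(r),
\end{equation}
and write $\alpha:=\alpha(\rho)$. Then $1/\alpha=\rho+O(1)$, and $1/\alpha\approx1.011$ for $m=n$. Consider an interval $[t,t+T]$ with $t\ge Cm^2/n$, after an arbitrary start. If the initial maximum load is $O(\rho\log n)$, then $t\ge C\rho^2\log n$ is enough. Let $\Mup$ and $\Mlo$ be the largest and the smallest value of the maximum load in this interval, and put
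\begin{equation}\label{eq:LG}
\Lambda:=\log n+\log(1+T/\rho^2),\qquad \Gamma:=\min\{n,\ 1+\log(1+T/\rho^2)\}.
\end{equation}

We prove for all $T\ge0$ that
\[
\Mup=\frac{\Lambda}{\alpha}\pm O\Big(\rho+\frac{\rho\,\Lambda^{3/2}}{\sqrt n}\Big)
\qquad\text{and}\qquad
\Mlo=\frac{\log(n/\Gamma)}{\alpha}\pm O(\rho)
\]
(Theorems~\ref{thm:largest} and~\ref{thm:smallest}). In both estimates, a further error of $C\rho z$ has probability at most $e^{-z}+1/n$. For the interval length $T=m^2$ of~\cite{LS23}, this says that the maximum load ranges
\[
\text{from}\quad \frac{\log n-\log\log n}{\alpha}\pm O(\rho)\quad\text{to}\quad\frac{3\log n}{\alpha}\pm O(\rho),
\]
for every $m\ge n$. We also show that from any start the load $\alpha^{-1}\log n-O(\rho)$ is reached within $O(\rho^2\log n)$ rounds, and that this order is optimal (Corollary~\ref{cor:hit}).

When $\Lambda$ is of order $n$, a single bin can collect a constant fraction of the balls, and $\Mup$ is no longer linear in $\Lambda$. We prove for all $m\ge n$ and $T\ge0$ that, with probability $1-o(1)$,
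\begin{equation}\label{eq:I}
\Mup=(1+o(1))\,k_*,\quad\text{where}\quad k_*:=\sup\{k<m: I(k)\le\Lambda\},\quad I(k):=\int_0^k\alpha\Big(\frac{m-z}{n}\Big)\,dz
\end{equation}
(Theorem~\ref{thm:all}).

\medskip\noindent\textbf{Intuition and Techniques.}
The bins interact only through the number of balls thrown in each round. Both~\cite{BCNPP19} and~\cite{LS23} compare RBB with a process in which this number is fixed in advance and is larger in every round. To get sharp constants, we compare \emph{cumulative} numbers of throws instead.

We let RBB read its destinations from one random sequence, and we let a second process read the same sequence according to a fixed schedule. At the first round in which RBB is ahead of the schedule, each of its bins holds at least as many balls as in the scheduled process. If the scheduled process always holds more than $m$ balls, such a round cannot exist. A symmetric argument stops RBB from falling behind. Thus conservation of the number of balls forces RBB to throw about $\lambda(\rho)n$ balls per round. It follows that all loads lie, up to $O(\rho)$ and throughout the interval, between two families of independent M/D/1 queues with almost the same arrival rate.

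The integral in~\eqref{eq:I} has a simple meaning. When one bin holds $z$ balls, the other bins have average load about $(m-z)/n$, and they set the rate of throws. Adding one more ball to the large bin then costs a factor $e^{-\alpha((m-z)/n)}$ in probability.

\medskip\noindent\textbf{Further Related Work.}
The connection between RBB and the M/D/1 queue, including the formula for $\lambda(r)$, is due to Cancrini and Posta~\cite{CP19}, who proved propagation of chaos over a fixed number of rounds. In~\cite{CP20} they showed that the mixing time is of order $n$ when $m/n$ is fixed. Merle and Salez~\cite{MS19} analyzed the sequential version of RBB, the mean-field zero-range process. We borrow their picture of a few large bins that evolve slowly while the others equilibrate at a reduced density.

For a single queue, the logarithmic growth of the running maximum goes back to Iglehart~\cite{I72}, and the heavy-traffic case was treated by Glynn and Whitt~\cite{GW95}. Jelenkovi\'c and Mom\v{c}ilovi\'c~\cite{JM25} studied the longest queue in the equilibrium of certain closed networks of product form. Luczak and McDiarmid~\cite{LM05} bounded the maximum load over polynomially long intervals for a continuous-time process with $d$ choices.

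\medskip\noindent\textbf{Organization.}
Section~\ref{sec:not} constructs the process. Section~\ref{sec:clock} controls the number of throws, and Section~\ref{sec:coupling} turns this control into a coupling with independent queues. Section~\ref{sec:max} proves the additive estimates and Section~\ref{sec:exp} proves~\eqref{eq:I}. Section~\ref{sec:concl} lists what remains open. Standard facts about a single queue are proved in the appendix.

\section{Notation and Definitions}\label{sec:not}

The load vector after $t$ rounds is $x^t$, its number of non-empty bins is $\kappa^t$, and $M^t:=\max_{i\in[n]}x_i^t$. For $S\subseteq[n]$, the subscript $S$ denotes a sum over $S$, as in $x_S^t=\sum_{i\in S}x^t_i$. Logarithms are natural. We call an interval $[t,t+T]$ of rounds \emph{late} if
\[
t\ge C_*\cdot\rho\,(M^0+\rho\log n),
\]
where $C_*$ is the absolute constant from Proposition~\ref{pro:coupling}. Since $M^0\le m$, it suffices that $t\ge2C_*m^2/n$. We write $\Mup:=\max_{t\le s\le t+T}M^s$ and $\Mlo:=\min_{t\le s\le t+T}M^s$.

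\medskip\noindent\textbf{Constants.}
We always assume that $m\ge n$ and that $n$ is sufficiently large. The letters $C,c$ denote positive constants that may change from line to line, while numbered constants stay fixed within a proof. They may depend on a parameter $\delta\in(0,1]$, but never on $n,m,T$ or $x^0$. Sections~\ref{sec:coupling} and~\ref{sec:max} use $\delta=1$. By Lemma~\ref{lem:rates}, for all $r,r'\in[\delta\rho/2,2\rho]$,
\begin{equation}\label{eq:scales}
\lambda(r)\ge c,\quad 1-\lambda(r)=\Theta\Big(\frac1\rho\Big),\quad\alpha(r)=\Theta\Big(\frac1\rho\Big),\quad
|\lambda(r)-\lambda(r')|+|\alpha(r)-\alpha(r')|\le \frac{C|r-r'|}{\rho^2}.
\end{equation}
We use these estimates throughout.

\medskip\noindent\textbf{The clock.}
Let $N_1,\dots,N_n$ be independent Poisson processes of rate one on $\mathbb R$, and let $N_i(v,u]$ count the points of $N_i$ in $(v,u]$. List the points of all processes in $(0,\infty)$ in increasing order. Their labels $i$ are independent and uniform on $[n]$. We construct RBB by letting round $t+1$ use the next $\kappa^t$ labels as its destinations. The \emph{clock} $u^t$ is the position of the last point used in the first $t$ rounds, with $u^0:=0$. Thus
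\[
x_i^{t+1}=(x_i^t-1)^++N_i(u^t,u^{t+1}].
\]
Iterating this Lindley recursion gives, for $s<t$,
\begin{equation}\label{eq:lindley}
x_i^t=\max\Big\{x_i^s+N_i(u^s,u^t]-(t-s),\ \max_{s\le j<t}\big(N_i(u^j,u^t]-(t-j-1)\big)\Big\}.
\end{equation}
Each $u^t$ is a stopping time, so the Poisson processes start afresh after $u^t$. The same is true of $N_2,\dots,N_n$ if all of $N_1$ is revealed in advance.

\medskip\noindent\textbf{The queues.}
For $r>0$ and $v\le u$, let
\[
X_i^r(v,u):=N_i(v,u]-\frac{u-v}{\lambda(r)},\qquad W_i^r(u):=\sup_{v\le u}X_i^r(v,u).
\]
The processes $W_1^r,\dots,W_n^r$ are independent and stationary. Each is the workload of an M/D/1 queue with traffic intensity $\lambda(r)$.

\section{Bounding the Number of Throws}\label{sec:clock}

In this section we show that the clock runs at speed about $\lambda(r)$ as long as the average load is $r$. For later use we allow one bin to be left out. Fix
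\[
S\in\big\{[n],\,[n]\setminus\{1\}\big\},\qquad r\in[\delta\rho,\rho],\qquad \eps\in[1/n,1/32],\qquad L\ge1,
\]
and let $p_L:=Cn(1+L/\rho^2)\,e^{-c\eps^2n}$. The good events below depend only on $(N_i)_{i\in S}$. Hence, if $1\notin S$, all probability bounds also hold conditionally on $N_1$.

\subsection{Scheduled Processes}

A \emph{schedule} is a deterministic sequence $0=g(0)\le g(1)\le\cdots$. Together with an initial vector $y^0$, it defines the \emph{scheduled process}
\[
y_i^{\ell}:=(y_i^{\ell-1}-1)^++N_i(g(\ell-1),g(\ell)].
\]
Its coordinates are independent.

\begin{lem}[First crossing]\label{lem:cross}
If $y^0\le x^0$ and $\ell$ is the first round with $u^\ell>g(\ell)$, then $y^\ell\le x^\ell$ coordinatewise. If $y^0\ge x^0$ and $\ell$ is the first round with $u^\ell<g(\ell)$, then $y^\ell\ge x^\ell$.
\end{lem}
\begin{proof}
The process $y$ satisfies~\eqref{eq:lindley} with $g(j)$ in place of $u^j$. In the first case, $(g(j),g(\ell)]\subseteq(u^j,u^\ell]$ for all $0\le j<\ell$. So, with $s=0$, every term in the formula for $y_i^\ell$ is at most the corresponding term for $x_i^\ell$. In the second case all inclusions are reversed.
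\end{proof}

Our schedules start with a safety margin and then approach their final speed. The margin in step $j$ is
\[
\eta_j:=8\eps+\tfrac14e^{-c_1j/\rho^2}\le\tfrac12,
\]
where $c_1>0$ is a small constant. By~\eqref{eq:scales}, for either choice of sign,
\begin{equation}\label{eq:margin}
\sum_{j\ge1}\big|\lambda((1\pm\eta_j)r)-\lambda((1\pm8\eps)r)\big|\le C\rho .
\end{equation}

To analyze a single round we use the following variables. Given $\ell\ge1$ and $r'\in[\delta\rho/2,2\rho]$, let $A_1,\dots,A_\ell$ be independent $\Poi(\lambda(r'))$ variables. Let $Q'$ be independent of them, with the stationary law of Lemma~\ref{lem:queue}(vi) for $r'$. Put
\[
D:=\sum_{j=1}^\ell A_j-\ell,\qquad Q_0:=\max_{1\le j\le\ell}\big(A_j+\dots+A_\ell-(\ell-j)\big),\qquad Q:=\max\{Q_0,\,Q'+D\}.
\]
Then $Q_0\ge D^+$, and $Q$ again has the stationary law. With $\beta:=\alpha(r')/2$, parts (i) and (vi) of Lemma~\ref{lem:queue} give
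\begin{equation}\label{eq:QD}
\E[Q]=r',\qquad\Pr[Q>a]\le Ce^{-2\beta a},\qquad\E[e^{\beta D}]\le e^{-c\ell/\rho^2}.
\end{equation}

Since $\rho$ may be arbitrarily large, we cannot afford a union bound over all rounds. The next lemma lets us inspect only one round in every $h:=\lceil c_2\eps\rho^2\rceil$, where $c_2>0$ is a small constant.

\begin{lem}\label{lem:net}
Suppose that $g(j)-g(j-1)\in[\lambda(r/2),1]$ for $\ell<j<\ell+h$. With probability at least $1-2e^{-c\eps n}$, we have $y_S^{j'}\ge y_S^j-\eps rn$ for all $\ell\le j\le j'<\ell+h$.
\end{lem}
\begin{proof}
We have $y_S^{j'}-y_S^j\ge N_S(g(j),g(j')]-|S|(j'-j)$. Since $j'-j<c_2\eps\rho^2$, the right-hand side has mean at least $-Cc_2\eps\rho n\ge-\eps rn/2$. The process $N_S$ has total mean at most $c_2\eps\rho^2n$ on $(g(\ell),g(\ell+h-1)]$. By~\eqref{eq:poisson}, it stays within $\eps rn/4$ of its mean on this interval with the stated probability.
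\end{proof}

\subsection{Upper Bounding the Clock}

\begin{lem}\label{lem:upper}
For any $x^0$, with probability at least $1-p_L$ the following holds for all $\ell\le L$. If $x_S^j\le rn$ for all $j\le\ell$, then
\[
u^\ell\le\lambda((1+8\eps)r)\cdot\ell+C\rho .
\]
\end{lem}
\begin{proof}
Let $B$ be a large constant. Take $y^0:=0$ and
\[
g(\ell):=B\rho+\sum_{j=1}^\ell\lambda((1+\eta_j)r)\qquad(\ell\ge1).
\]
By Lemma~\ref{lem:cross} and~\eqref{eq:margin}, it suffices to show that $y_S^\ell>rn$ for all $1\le\ell\le L$.

Fix $\ell$, take $r':=(1+\eta_\ell)r$ above, and let $A_0\sim\Poi(B\rho)$ be independent. The rates in the schedule decrease with $j$, so $y_i^\ell$ stochastically dominates $\max\{Q_0,A_0+D\}$. It therefore also dominates
\[
Y:=\max\{Q_0,\ \min\{Q',A_0\}+D\}.
\]
We have $0\le Y\le Q$ and
\[
Q-Y\le(Q'+D)^+\cdot\mathbf 1_{Q'>A_0}\le\beta^{-1}e^{\beta(Q'+D)}\cdot e^{\beta(Q'-A_0)/2}.
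\]
By independence and~\eqref{eq:QD},
\[
\E[Q-Y]\le C\rho\cdot e^{-cB}\cdot e^{-c\ell/\rho^2}\le\tfrac r4\,e^{-c_1\ell/\rho^2},
\]
provided that $c_1$ is small and $B$ is large. Thus $\E[Y]\ge(1+8\eps)r$. As $|S|\ge(1-\eps)n$, a sum of $|S|$ independent copies of $Y$ has mean at least $(1+6\eps)rn$. Bernstein's inequality~\eqref{eq:bernstein} gives
\[
\Pr\big[y_S^\ell\ge(1+2\eps)rn\big]\ge1-2e^{-c\eps^2n}.
\]
Now split the rounds $1,2,\dots$ into groups of $h$ consecutive rounds. Apply this bound to the first round of each group and Lemma~\ref{lem:net} to the whole group. At most $Cn(1+L/\rho^2)$ groups are needed, and the union bound completes the proof.
\end{proof}

\subsection{Lower Bounding the Clock}

The clock is slow if many balls sit in a few bins, so a lower bound needs an assumption on the start. For $H\ge0$, we call a load vector $x$ \emph{$H$-spread} if
\begin{equation}\label{eq:spread}
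\sum_{i\in S}(x_i-H-z)^+\le\Big(\eps+\tfrac18e^{-\alpha(2\rho)z}\Big)\,rn\qquad\text{for all }z\ge0 .
\end{equation}
This holds in particular if $\max_{i\in S}x_i\le H$.

\begin{lem}\label{lem:lower}
If $x^0$ is $H$-spread, then with probability at least $1-p_L$ the following holds for all $\ell\le L$. If $x_S^j\ge rn$ for all $j\le\ell$, then
\[
u^\ell\ge\lambda((1-8\eps)r)\cdot\ell-H-C\rho .
\]
\end{lem}
\begin{proof}
Let $B$ be a large constant and $b:=\lceil H+B\rho\rceil$. Take $y^0:=x^0$, let $g(\ell):=0$ for $\ell\le b$, and let
\[
g(b+\ell):=\sum_{j=1}^\ell\lambda((1-\eta_j)r).
\]
The clock cannot be behind this schedule in the first $b$ rounds. By Lemma~\ref{lem:cross} and~\eqref{eq:margin}, it suffices to show that $y_S^{b+\ell}<rn$ for all $1\le\ell\le L$.

Fix $\ell$, take $r':=(1-\eta_\ell)r$, and put $z:=c_3\ell/\rho$ for a small constant $c_3$. We have $y_i^b=(x_i^0-b)^+$, and the rates now increase with $j$. So $y_i^{b+\ell}$ is stochastically dominated by
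\[
\max\{Q_0,\,(x_i^0-b)^++D\}=\max\{Q_0,\,x_i^0-b+D\}\le Q+(D+z-B\rho)^++(x_i^0-H-z)^+ .
\]
For small $c_3$, \eqref{eq:QD} gives $\E[e^{\beta(D+z-B\rho)}]\le e^{-cB-c\ell/\rho^2}$. Hence $Q+(D+z-B\rho)^+$ has an exponential tail at scale $\rho$. For small $c_1$ and large $B$, its mean is at most $(1-\eta_\ell)r+\frac r8e^{-c_1\ell/\rho^2}$. By~\eqref{eq:spread}, again for small $c_1$, the deterministic terms sum over $S$ to at most $(\eps+\frac18e^{-c_1\ell/\rho^2})rn$.

Thus $y_S^{b+\ell}$ is dominated by a sum of independent variables with mean at most $(1-7\eps)rn$, and~\eqref{eq:bernstein} gives
\[
\Pr\big[y_S^{b+\ell}\le(1-2\eps)rn\big]\ge1-2e^{-c\eps^2n}.
\]
Split the rounds after $b$ into groups of $h$. Apply this bound to the last round of each group and Lemma~\ref{lem:net} to the whole group, and take the union bound.
\end{proof}

\section{Coupling with Independent Queues}\label{sec:coupling}

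We now take $r=\rho$. We write $\lambda_\pm,\alpha_\pm,X_i^\pm,W_i^\pm$ for the objects with parameter $(1\pm8\eps)\rho$. Note that $\lambda_+\ge\lambda_-\ge\lambda(3/4)=1/2$ and $X_i^-\le X_i^+$. The multiples of $\lceil\rho^2\rceil$ are called \emph{checkpoints}, and the rounds from one checkpoint to the next form a \emph{block}. Let $q_L:=Cn(1+L/\rho^2)^2e^{-c\eps^2n}$.

We first extend the two clock bounds to all pairs of rounds.

\begin{lem}\label{lem:pairs}
For any $x^0$, with probability at least $1-q_L$, also conditionally on $N_1$,
\begin{equation}\label{eq:up}
u^t-u^s\le\lambda_+(t-s)+C\rho\qquad\text{for all }0\le s\le t\le L.
\end{equation}
On this event, for all $t\le L$ and $i\in[n]$,
\begin{equation}\label{eq:dom}
x_i^t\le\max\big\{x_i^0+N_i(0,u^t]-t,\ W_i^+(u^t)+C\rho\big\}\le x_i^0+W_i^+(u^t)+C\rho .
\end{equation}
\end{lem}
\begin{proof}
Let $S:=[n]\setminus\{1\}$. Apply Lemma~\ref{lem:upper}, with horizon $L+\lceil\rho^2\rceil$, to the process restarted at each checkpoint up to $L$. The condition $x_S\le m$ always holds. This proves~\eqref{eq:up} when $s$ is a checkpoint, and it shows that the clock advances by at most $C\rho^2$ in each block.

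By~\eqref{eq:poisson}, on an interval of this length starting at the clock value of a checkpoint, $N_S$ stays within $m/2$ of its mean with probability at least $1-2e^{-cn}$. The bins in $S$ release at most $|S|$ balls per round and hold at most $m$ balls. So for $s\le t$ in the same block,
\[
|S|(u^t-u^s)-m\le N_S(u^s,u^t]\le|S|(t-s)+m .
\]
Hence $u^t-u^s\le t-s+4\rho\le\lambda_+(t-s)+C\rho$. For any other pair, split $[s,t]$ at its first checkpoint.

Finally, \eqref{eq:up} gives $N_i(u^j,u^t]-(t-j)\le X_i^+(u^j,u^t)+C\rho$. Inserting this into~\eqref{eq:lindley} proves~\eqref{eq:dom}.
\end{proof}

\begin{lem}\label{lem:twosided}
For any $x^0$, there is a deterministic checkpoint $t_0\le C\rho(M^0+\rho\log n)$ with the following property. With probability at least $1-n^{-3}-q_L$, \eqref{eq:up} holds and, for all $t_0\le s\le t\le L$ and $i\in[n]$,
\begin{align}
x_i^s&\le W_i^+(u^s)+C\rho,\label{eq:dom2}\\
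u^t-u^s&\ge\lambda_-(t-s)-C\rho.\label{eq:low}
\end{align}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:queue}(i), we can choose $t_0$ so that, with probability at least $1-n^{-3}$, we have $X_i^+(0,u)\le-M^0$ for all $i$ and all $u\ge t_0/2$. For $s\ge t_0$, \eqref{eq:up} gives $u^s\le\bar u:=\lambda_+s+C\rho$, and so
\[
x_i^0+N_i(0,u^s]-s\le M^0+X_i^+(0,\bar u)+C\rho\le C\rho .
\]
Together with~\eqref{eq:dom}, this proves~\eqref{eq:dom2}.

Next we show that $x^s$ is $C\rho$-spread for $S=[n]$ and all $t_0\le s\le L$. Cover $[0,L+C\rho]$, which contains $u^s$, by $C(1+L/\rho^2)$ intervals of length $\rho^2$. Fix one of them, and let $V_i$ be the supremum of $W_i^+$ on it. The $V_i$ are independent, and $\Pr[V_i>a]\le Ce^{-\alpha(2\rho)a}$ by Lemma~\ref{lem:queue}(iv). For a large constant $C_1$, it follows that
\[
\E[(V_i-C_1\rho-z)^+]\le\tfrac\rho8\,e^{-\alpha(2\rho)(z+\rho)}\qquad(z\ge0).
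\]
By~\eqref{eq:bernstein} and the union bound, except with probability $q_L$,
\[
\sum_{i=1}^n(V_i-C_1\rho-z)^+\le\Big(\eps+\tfrac18e^{-\alpha(2\rho)(z+\rho)}\Big)m
\]
holds for all these intervals and all $z\in\{0,\rho,\dots,n\rho\}$. Using~\eqref{eq:dom2} and rounding $z$ down to a multiple of $\rho$, we obtain~\eqref{eq:spread} for $x^s$ with $H=C\rho$ and all $z\le m$. For $z>m$ it is trivial.

Now apply Lemma~\ref{lem:lower} at each checkpoint $s\in[t_0,L]$ at which $x^s$ is $C\rho$-spread. The condition $x_S\ge m$ always holds, so~\eqref{eq:low} follows when $s$ is a checkpoint. Otherwise let $s'$ be the checkpoint preceding $s$. Then, by~\eqref{eq:up},
\[
u^t-u^s\ge\lambda_-(t-s')-\lambda_+(s-s')-C\rho\ge\lambda_-(t-s)-C\rho .\qedhere
\]
\end{proof}

These bounds compare loads with queues at the random positions $u^s$. To use stationarity, we must also place these positions in a deterministic interval. We do so by restarting the Poisson processes shortly before round $t$.

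\begin{pro}[Coupling]\label{pro:coupling}
There are absolute constants $C_*$ and $C_0$ such that the following holds. Let $[t,t+T]$ be late, and suppose that $\eps:=C_0\sqrt{\Lambda/n}\le1/32$. Then RBB can be coupled with a copy of the family $(W_i^-,W_i^+)_{i\in[n]}$ and with random reals $v^t<\dots<v^{t+T}$ so that, with probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(a)] $W_i^-(v^s)-C\rho\le x_i^s\le W_i^+(v^s)+C\rho$ for all $i\in[n]$ and $s\in[t,t+T]$.
\item[(b)] All $v^s$ lie in $J^+:=[-2T-C\rho,\,2T+C\rho]$, and consecutive ones differ by at most $C\rho$. If $T\ge C\rho$, then $[v^t,v^{t+T}]$ contains $J^-:=[T/6,T/3]$.
\end{enumerate}
\end{pro}
\begin{proof}
If $t>n^2\rho^2$, condition on the load vector $\lfloor n^2\rho^2\rfloor$ rounds before $t$ and restart there. The interval is still late. So we may assume that $t\le n^2\rho^2$. Apply Lemma~\ref{lem:twosided} with $L:=t+T$. Since $1+L/\rho^2\le e^{3\Lambda}$, we have $q_L\le n^{-3}$ if $C_0$ is large.

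By~\eqref{eq:dom2} and Lemma~\ref{lem:queue}(iv) on the interval $[0,2n^2\rho^2]$, except with probability $n^{-3}$ we have $M^s\le C_1\rho\log n$ for all $s\in[t_0,t]$. Let $t_1:=t-\lceil C_2\rho^2\log n\rceil$, where $C_2$ is large compared with $C_1$. Choose $C_*$ so large that $t_1\ge t_0$.

Define $\tilde N_i$ on $(0,\infty)$ by $\tilde N_i(0,u]:=N_i(u^{t_1},u^{t_1}+u]$, and extend it to the negative axis by a new independent Poisson process. The $\tilde N_i$ are independent Poisson processes on $\mathbb R$. Let $\tilde X_i^\pm,\tilde W_i^\pm$ be built from them, and put $\tilde u^s:=u^s-u^{t_1}$. We claim that for $t_1<s\le L$,
\begin{equation}\label{eq:sand}
\sup_{0\le v\le\tilde u^s}\tilde X_i^-(v,\tilde u^s)-C\rho\ \le\ x_i^s\ \le\ \max\big\{x_i^{t_1}+\tilde X_i^+(0,\tilde u^s),\ \tilde W_i^+(\tilde u^s)\big\}+C\rho .
\end{equation}
The upper bound follows from~\eqref{eq:lindley} and~\eqref{eq:up} as before. For the lower bound, let $0\le v<\tilde u^s$ and choose $j$ with $\tilde u^j\le v<\tilde u^{j+1}$. Then~\eqref{eq:lindley} gives $x_i^s\ge\tilde N_i(v,\tilde u^s]-(s-j-1)$, and~\eqref{eq:low} gives $s-j-1\le(\tilde u^s-v)/\lambda_-+C\rho$. This proves~\eqref{eq:sand}.

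For $s\ge t$, \eqref{eq:low} gives $\tilde u^s\ge U:=\frac14C_2\rho^2\log n$. We may assume that $C_1$ is large. By parts (i) and (ii) of Lemma~\ref{lem:queue}, except with probability $2n^{-3}$, all $i$ satisfy
\[
\tilde W_i^-(0)\le C_1\rho\log n\qquad\text{and}\qquad\sup_{u\ge U}\tilde X_i^+(0,u)\le-C_1\rho\log n .
\]
Then for $s\ge t$ the first term in the maximum in~\eqref{eq:sand} is at most $0$. Also $\tilde W_i^-(0)+\tilde X_i^-(0,\tilde u^s)\le0$, so the supremum in~\eqref{eq:sand} equals $\tilde W_i^-(\tilde u^s)$. Put $v^s:=\tilde u^s-\lambda(\rho)(t-t_1)$ and shift the queues by the same deterministic amount. This proves (a).

For (b), the bounds~\eqref{eq:up}, \eqref{eq:low} and~\eqref{eq:scales} give $|v^t|\le C\rho(1+\eps\log n)$. Since $\Lambda\le(1+T/\rho^2)\log n$, we have $\eps\log n=o(1+T/\rho^2)$. Hence $|v^t|\le C\rho+T/12$. Moreover, $(s'-s)/2-C\rho\le v^{s'}-v^s\le s'-s+C\rho$ for $s\le s'$. All three claims follow.
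\end{proof}

\section{Upper and Lower Bounds on the Maximum Load for \texorpdfstring{$m\ge n$}{m >= n}}\label{sec:max}

Let $Z^\pm(v):=\max_{i\in[n]}W_i^\pm(v)$. On the event of Proposition~\ref{pro:coupling},
\begin{equation}\label{eq:outer}
\inf_{J^+}Z^--C\rho\ \le\ \Mlo\ \le\ \Mup\ \le\ \sup_{J^+}Z^++C\rho .
\end{equation}
Workloads decrease at speed at most $1/\lambda_-\le2$. If $T\ge C\rho$, every point of $J^-$ lies between two consecutive positions $v^s,v^{s+1}$. Comparing it with the later and the earlier one, respectively, gives
\begin{equation}\label{eq:inner}
\Mup\ge\sup_{J^-}Z^--C\rho\qquad\text{and}\qquad\Mlo\le\inf_{J^-}Z^++C\rho .
\end{equation}
We also note that $|1/\alpha_\pm-1/\alpha|\le C\eps\rho$ by~\eqref{eq:scales}. In the next two proofs it is enough to obtain failure probability $Ce^{-z}+O(n^{-2})$ for all $z$ above a large constant, because we can then replace $z$ by $z+C$.

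\subsection{The Largest Load in an Interval}

\begin{thm}\label{thm:largest}
There is an absolute constant $C$ such that for all sufficiently large $n$, any $m\ge n$, any $x^0$, any late interval $[t,t+T]$ and any $z\ge1$,
\[
\Pr\left[\,\Big|\Mup-\frac\Lambda\alpha\Big|\le C\cdot\frac mn\cdot\Big(z+\frac{\Lambda^{3/2}}{\sqrt n}\Big)\right]\ge1-e^{-z}-\frac1n .
\]
\end{thm}
\begin{proof}
If $\eps=C_0\sqrt{\Lambda/n}>1/32$, then both $\Mup\le n\rho$ and $\Lambda/\alpha$ are at most $C\rho\Lambda^{3/2}/\sqrt n$, and there is nothing to prove. Otherwise we use the coupling. Note that $(\Lambda\pm z)/\alpha_\pm$ differs from $\Lambda/\alpha$ by at most $C\rho(z+\eps\Lambda)$.

For the upper bound, let $a:=(\Lambda+z)/\alpha_+$. Since $|J^+|\le C(\rho^2+T)$, Lemma~\ref{lem:queue}(iv) and the union bound over the bins give
\[
\Pr\Big[\sup_{J^+}Z^+>a\Big]\le Ce^{\Lambda-\alpha_+a}=Ce^{-z}.
\]
Now use~\eqref{eq:outer}.

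For the lower bound, let $a:=(\Lambda-z)/\alpha_-$. We may assume that $a\ge0$. Let $C_1$ be a large constant.

\smallskip\noindent\textbf{Case 1} [$T\ge C_1\rho^2$]. By Lemma~\ref{lem:queue}(iv), each $W_i^-$ exceeds $a$ somewhere in $J^-$ with probability at least $c\min\{1,e^z/n\}$. By independence, the probability that none does is at most $\exp(-c\min\{n,e^z\})$. Now use~\eqref{eq:inner}.

\smallskip\noindent\textbf{Case 2} [$T<C_1\rho^2$]. Here $|J^+|\le C\rho^2$ and $\Lambda=\log n+O(1)$. By Lemma~\ref{lem:queue}(v), each $W_i^-$ exceeds $a$ throughout $J^+$ with probability at least $ce^z/n$. The probability that none does is at most $\exp(-ce^z)$. Now use~\eqref{eq:outer}.
\end{proof}

The lower bound of~\cite{LS23} needs no waiting time. The next corollary gives the sharp version of that statement.

\begin{cor}\label{cor:hit}
For any $m\ge n$, any $x^0$ and any $z\ge1$, with probability at least $1-e^{-z}-1/n$, some round $s\le C\rho^2\log n$ has $M^s\ge\alpha^{-1}\log n-C\rho z$. On the other hand, if $M^0=\lceil\rho\rceil$, then with probability at least $1-1/n$ we have $M^s\le\lceil\rho\rceil+\frac12\alpha^{-1}\log n$ for all $s\le c\rho^2\log n$.
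\end{cor}
\begin{proof}
If $M^0\ge\alpha^{-1}\log n$, take $s=0$. Otherwise $[t,t]$ is late for some $t\le C\rho^2\log n$, and Theorem~\ref{thm:largest} applies with $T=0$.

For the second claim, let $b:=\lfloor c\rho^2\log n\rfloor$. Since $\alpha\rho\le C$, Lemma~\ref{lem:rise} gives $\E[e^{6\alpha R_i(b)}]\le n$ if $c$ is small. So $R_i(b)>\frac12\alpha^{-1}\log n$ has probability at most $n^{-2}$, and we take the union bound over $i$.
\end{proof}

\subsection{The Smallest Maximum Load in an Interval}

\begin{thm}\label{thm:smallest}
There is an absolute constant $C$ such that for all sufficiently large $n$, any $m\ge n$, any $x^0$, any late interval $[t,t+T]$ and any $z\ge1$,
\[
\Pr\left[\,\Big|\Mlo-\frac{\log(n/\Gamma)}\alpha\Big|\le C\cdot\frac mn\cdot z\right]\ge1-e^{-z}-\frac1n .
\]
\end{thm}
\begin{proof}
Choose $c_0\in(0,1)$ so small that $\Gamma\le c_0n$ implies $\eps\le1/32$. If $\Gamma>c_0n$, then $\log(n/\Gamma)=O(1)$. In that case the lower bound is trivial, and the upper bound follows from the one for a shorter interval with $\Gamma\in[c_0n-1,c_0n]$. So assume that $\Gamma\le c_0n$. Then $\Lambda=\log n+\Gamma-1$, and
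\[
\eps\log(n/\Gamma)\le C_0\Big(\sqrt{(\log n)/n}+\sqrt{\Gamma/n}\Big)\log(n/\Gamma)\le C .
\]
Hence $(\log(n/\Gamma)\pm z)/\alpha_\pm$ differs from $\log(n/\Gamma)/\alpha$ by at most $C\rho z$.

For the lower bound, let $a:=(\log(n/\Gamma)-z)/\alpha_-$, which we may assume to be non-negative. Cover $J^+$ by $Ce^\Gamma$ intervals of length $\rho^2$. By Lemma~\ref{lem:queue}(v) and independence, the probability that no $W_i^-$ exceeds $a$ throughout a given one of them is at most $\exp(-c\Gamma e^z)$. So, for large $z$,
\[
\Pr\Big[\inf_{J^+}Z^-<a\Big]\le C\exp(\Gamma-c\Gamma e^z)\le Ce^{-z}.
\]
Now use~\eqref{eq:outer}. For the upper bound we distinguish two cases.

\smallskip\noindent\textbf{Case 1} [$\Gamma\le e^z$]. The upper bound in the proof of Theorem~\ref{thm:largest}, with $T=0$, gives
\[
\Mlo\le M^t\le\alpha^{-1}\log n+C\rho z\le\alpha^{-1}\log(n/\Gamma)+C\rho z .
\]

\noindent\textbf{Case 2} [$\Gamma>e^z$]. Now $\Gamma$ is large and $T=\rho^2(e^{\Gamma-1}-1)$. So $J^-$ contains $k\ge e^{\Gamma/2}$ points $v_1,\dots,v_k$ at mutual distance at least $\rho^2\Gamma$. Let
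\[
a:=\frac{\log(n/\Gamma)+z}{\alpha_+},\qquad p:=\Pr[W_1^+(0)>a]\le\frac{\Gamma e^{-z}}n,\qquad\mathcal G_j:=\{Z^+(v_j)\le a\}.
\]
Then $\Pr[\mathcal G_j]=(1-p)^n\ge e^{-2np}\ge e^{-\Gamma/4}$. For $j\ne j'$, Lemma~\ref{lem:queue}(iii) gives
\[
\Pr[\mathcal G_j\cap\mathcal G_{j'}]\le\Big((1-p)^2+\frac{2\Gamma e^{-z}}{n}\,e^{-c\Gamma}\Big)^n\le(1+Ce^{-z})\cdot\Pr[\mathcal G_j]^2 .
\]
By Chebyshev's inequality, the probability that no $\mathcal G_j$ occurs is at most
\[
\frac1{k\Pr[\mathcal G_1]}+Ce^{-z}\le e^{-\Gamma/4}+Ce^{-z}\le Ce^{-z}.
\]
Now use~\eqref{eq:inner}.
\end{proof}

\section{The Maximum Load over Exponentially Long Intervals}\label{sec:exp}

In this section we determine how long it takes for one bin to collect a constant fraction of the balls. Fix $\nu\in(0,1)$ and $\gamma>0$, and put
\[
k:=\nu m,\qquad\delta:=1-\nu,\qquad S:=[n]\setminus\{1\},\qquad\eps:=n^{-1/4},\qquad w:=n^{1/4}\rho .
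\]
Constants may now depend on $\nu$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $m$, $T$ and the configuration. Note that $I(k)=\Theta(n)$. By Theorem~\ref{thm:largest} with $T=0$, the first round $t$ of a late interval satisfies
\begin{equation}\label{eq:start}
\Pr[M^t\le w]=1-o(1).
\end{equation}

\subsection{Upper Bound via an Exponential Potential}

As in~\cite{LS23}, we use an exponential potential. Here its smoothing parameter varies with the load.

\begin{lem}\label{lem:expup}
If $[t,t+T]$ is late and $\Lambda\le I(k)-\gamma n$, then $\Pr[\Mup\ge k]=o(1)$.
\end{lem}
\begin{proof}
Choose a constant $\zeta\in(0,1/2]$ with $\zeta I(k)\le\gamma n/2$. For $z\ge0$, define
\[
r_z:=\frac{m-\min\{z,k\}}n,\qquad\theta(z):=(1-\zeta)\,\alpha(r_z),\qquad\Psi(z):=\exp\Big(\int_0^z\theta(z')\,dz'\Big).
\]
By~\eqref{eq:scales}, $\theta=\Theta(1/\rho)$, and $\theta$ has Lipschitz constant at most $C/(n\rho^2)$. Let $b:=\lceil K\rho^2\rceil$ for a large constant $K=K(\nu,\zeta)$. We claim that from any configuration,
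\begin{equation}\label{eq:drift}
\E[\Psi(x_1^b)]\le\tfrac12\Psi(x_1^0)+e^{Cn^{1/4}} .
\end{equation}
Write $z:=x_1^0$, $\Delta:=x_1^b-z$ and $F:=\Psi(x_1^b)/\Psi(z)$. Let $R:=R_1(b)$ be the largest rise of bin $1$ in these $b$ rounds. Then $F\le e^{CR/\rho}$, so $\E[F^2]\le C_K$ by Lemma~\ref{lem:rise}, where $C_K$ depends on $K$. This proves~\eqref{eq:drift} if $z\le w$.

Suppose that $z>w$. Let $\mathcal B$ be the event that $R>w/2$ or that the conclusion of Lemma~\ref{lem:upper} fails for $r:=r_z+w/n\in[\delta\rho,\rho]$ and $L:=b$. Then $\Pr[\mathcal B]=o(1)$, so $\E[F\mathbf 1_{\mathcal B}]=o(1)$ by the Cauchy--Schwarz inequality. Outside $\mathcal B$ there are two cases.

\smallskip\noindent\textbf{Case 1} [$x_1^j<z-w$ for some $j\le b$]. Then $\Delta\le-w/2$, and so $F\le e^{-cn^{1/4}}$.

\smallskip\noindent\textbf{Case 2} [$x_1^j\ge z-w$ for all $j\le b$]. Then $x_S^j\le rn$ for all $j\le b$, and hence
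\[
u^b\le\lambda((1+8\eps)r)\,b+C\rho\le\bar u:=\lambda(r_z)\,b+C_1\rho .
\]
Here $C_1$ does not depend on $K$, because $K\eps=o(1)$. Bin $1$ is never empty, so $\Delta\le N_1(0,\bar u]-b$. Also $|\Delta|\le w$, and therefore
\[
F\le\exp\Big(\theta(z)\Delta+\frac{Cw^2}{n\rho^2}\Big)\le(1+o(1))\,e^{\theta(z)(N_1(0,\bar u]-b)} .
\]
Since $N_1(0,\bar u]-b\le X_1^{r_z}(0,\bar u)+C\rho$, Lemma~\ref{lem:queue}(i) bounds the expectation of the last exponential by $e^{C-c\zeta K}$. This is at most $1/4$ for large $K$.

\smallskip
Adding the three contributions gives $\E[F]\le1/4+o(1)$, which proves~\eqref{eq:drift}. By symmetry it holds for every bin.

By~\eqref{eq:start}, we may condition on a vector $x^t$ with $M^t\le w$. Iterating~\eqref{eq:drift} gives $\E[\Psi(x_i^{t+jb})]\le e^{o(n)}$ for all $i$ and all $j\ge0$. By Lemma~\ref{lem:rise}, the same bound holds for the expected maximum of $\Psi(x_i^s)$ over $s\in[t+jb,t+(j+1)b]$. Since $\Psi(k)=e^{(1-\zeta)I(k)}$, Markov's inequality and the union bound give
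\[
\Pr[\Mup\ge k\mid x^t]\le n(1+T/b)\,e^{o(n)-(1-\zeta)I(k)}\le e^{-\gamma n/2+o(n)} .\qedhere
\]
\end{proof}

\subsection{Lower Bound by Filling One Bin}

\begin{lem}\label{lem:explow}
If $\Lambda\ge I(k)+\gamma n$, then $\Pr[\Mup<k]=o(1)$ for any interval $[t,t+T]$.
\end{lem}
\begin{proof}
We fill bin $1$ in $K$ stages, where $K$ is a large constant. Put $z_j:=jk/K$, $r_j:=(m-z_j)/n$ and $L:=\lceil n^2\rho^2\rceil$. For $0\le j\le K$, let
\[
\mathcal S_j:=\Big\{x:\ x_1\ge z_j\ \text{ and }\ \max_{i\in S}x_i\le(j+1)w\Big\}.
\]
We claim that from any $x^0\in\mathcal S_{j-1}$, the process visits $\mathcal S_j$ within $L$ rounds with probability at least
\begin{equation}\label{eq:stage}
\exp\big(-\alpha(r_j)\,k/K-o(n)\big).
\end{equation}

Let $r':=(1-8\eps)r_j$, $\lambda':=\lambda(r')$ and $B:=(j+1)w$. Conditionally on $N_1$, each of the following holds with probability $1-o(1)$.
\begin{enumerate}
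\item[(a)] We have $x_i^\ell\le x_i^0+w$ for all $i\in S$ and $\ell\le L$. This follows from~\eqref{eq:dom}, because by Lemma~\ref{lem:queue}(iv) all $W_i^+$ with $i\in S$ stay below $w/2$ on $[0,L+C\rho]$.
\item[(b)] If $x_1^\ell<z_j$ for all $\ell\le L$, then $u^\ell\ge\lambda'\ell-B$ for all $\ell\le L$. This is Lemma~\ref{lem:lower} with $r=r_j$ and $H=jw$.
\end{enumerate}
Let $a:=k/K+B/\lambda'+1$ and $U:=n^{3/2}\rho^2$. The time $\sigma:=\inf\{u\ge0:X_1^{r'}(0,u)>a\}$ depends only on $N_1$. By parts (i) and (ii) of Lemma~\ref{lem:queue},
\[
\Pr[\sigma\le U]\ge e^{-\alpha(r')(a+1)}-e^{-cn^{3/2}}=\exp\big(-\alpha(r_j)\,k/K-o(n)\big).
\]
Assume that $\sigma\le U$ and that (a) and (b) hold. Suppose for a contradiction that $x_1^\ell<z_j$ for all $\ell\le L$. Then $u^L\ge\lambda'L-B\ge U$, so there is a first round $\ell\in[1,L]$ with $u^\ell\ge\sigma$. Applying (b) to round $\ell-1$ gives $\ell\le(\sigma+B)/\lambda'+1$. Hence
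\[
x_1^\ell\ge z_{j-1}+N_1(0,\sigma]-\ell\ge z_{j-1}+X_1^{r'}(0,\sigma)-B/\lambda'-1\ge z_j,
\]
a contradiction. So bin $1$ reaches $z_j$ within $L$ rounds, and by (a) the process is then in $\mathcal S_j$. This proves~\eqref{eq:stage}.

By~\eqref{eq:start}, from any configuration the process is in $\mathcal S_0$ after $L$ rounds with probability $1-o(1)$. Since $\alpha(\cdot)$ is monotone,
\[
\sum_{j=1}^K\alpha(r_j)\,\frac kK\le I(k)+\alpha(r_K)\,\frac kK\le I(k)+\frac{\gamma n}2
\]
for large $K$. By the strong Markov property, from any configuration bin $1$ reaches load $k$ within $(K+1)L$ rounds with probability at least $e^{-I(k)-\gamma n/2-o(n)}$. The interval contains $\lfloor T/((K+1)L)\rfloor=e^{\Lambda-o(n)}$ consecutive attempts of this length. All of them fail with probability at most $\exp(-e^{\gamma n/2-o(n)})$.
\end{proof}

\subsection{Completing the Proof for All Interval Lengths}

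\begin{thm}\label{thm:all}
Let $k_*$ be as in~\eqref{eq:I}. For every fixed $\xi>0$,
\[
\Pr\big[(1-\xi)\,k_*\le\Mup\le(1+\xi)\,k_*\big]\to1\qquad\text{as }n\to\infty,
\]
uniformly over all $m\ge n$, all $x^0$ and all late intervals $[t,t+T]$. If $m/n\to\infty$, then $k_*=(1+o(1))\,m(1-e^{-\Lambda/n})$.
\end{thm}
\begin{proof}
It suffices to consider sequences of parameters along which $k_*/m$ tends to a limit $\nu_*\in[0,1]$. Note that $I(k_*)=\Lambda$ whenever $k_*<m$.

If $\nu_*=0$, then~\eqref{eq:scales} gives $\Lambda=I(k_*)=(1+o(1))\alpha k_*=o(n)$. Also $\Lambda\ge\log n$. Theorem~\ref{thm:largest} with $z=\sqrt\Lambda$ gives $\Mup=(1+o(1))\Lambda/\alpha=(1+o(1))k_*$ with probability $1-o(1)$.

Suppose that $\nu_*>0$. Since $I'\ge\alpha\ge c/\rho$, we have $I(\nu'm)-I(\nu m)\ge c(\nu'-\nu)n$ for $\nu<\nu'<1$. So Lemma~\ref{lem:explow} applies to every fixed $\nu\in(0,\nu_*)$, and Lemma~\ref{lem:expup} applies to every fixed $\nu\in(\nu_*,1)$. Together with $\Mup\le m$, this shows that $\Mup/m\to\nu_*$ in probability.

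Finally, $r\alpha(r)\to1$ as $r\to\infty$ by Lemma~\ref{lem:rates}. So if $\rho\to\infty$, then $I(\nu m)=(1+o(1))\,n\log\frac1{1-\nu}$, uniformly for $\nu$ bounded away from $1$. This gives the formula for $k_*$ when $\nu_*<1$. When $\nu_*=1$, it gives $\Lambda/n\to\infty$, and the formula holds as well.
\end{proof}

\section{Conclusions}\label{sec:concl}

For every $m\ge n$ and every interval that begins after $Cm^2/n$ rounds, we determined the largest value of the maximum load up to a factor $1+o(1)$, and its smallest value up to an additive $O(m/n)$. For the largest value, our error is $O(m/n)$ only when $\Lambda=O(n^{1/3})$. It would be interesting to extend this range and to find the distribution of the error term.

We have not treated $m<n$. Our argument also does not apply to RBB on general graphs, since it needs all bins to draw their destinations from the same distribution.

\appendix

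\section{Tools}

\subsection{Concentration Inequalities}

We use Bernstein's inequality~\cite[Theorem 2.8.1]{V18} in the following form. Let $Y$ be a sum of at most $n$ independent non-negative variables, each of which exceeds $a$ with probability at most $Ce^{-ca/\rho}$ for all $a\ge0$. Then there is $c'=c'(C,c,\delta)>0$ such that for all $\eps\in(0,1]$,
\begin{equation}\label{eq:bernstein}
\Pr\big[|Y-\E[Y]|\ge\eps\delta\rho n\big]\le2e^{-c'\eps^2n}.
\end{equation}
We also use the maximal form of the Chernoff bound, which follows from Doob's inequality. If a Poisson process $N$ has total mean at most $\mu$ on $(0,U]$, then
\begin{equation}\label{eq:poisson}
\Pr\Big[\sup_{0\le u\le U}\big|N(0,u]-\E[N(0,u]]\big|\ge a\Big]\le2\exp\Big(-\frac{a^2}{2(\mu+a)}\Big).
\end{equation}

\subsection{Facts about the M/D/1 Queue}

\begin{lem}\label{lem:rates}
The function $\lambda(\cdot)$ is increasing, $\alpha(\cdot)$ is well defined and decreasing, and~\eqref{eq:scales} holds. Moreover, $\alpha(r)=1/r+O(1/r^2)$ as $r\to\infty$.
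\end{lem}
\begin{proof}
The claims about $\lambda$ follow from
\[
1-\lambda(r)=\frac1{r+\sqrt{1+r^2}}\qquad\text{and}\qquad\lambda'(r)=\frac{1-\lambda(r)}{\sqrt{1+r^2}} .
\]
Let $\varphi(\theta):=(e^\theta-1)/\theta=1+\theta/2+\theta^2/6+\cdots$. Then $\alpha(r)=\varphi^{-1}(1/\lambda(r))$. The claims about $\alpha$ follow because $\varphi(0)=1$, $\varphi'\ge\varphi'(0)=1/2$ on $[0,\infty)$, and $\varphi',\varphi''$ are bounded on bounded sets.
\end{proof}

The next lemma collects classical facts, among them Kingman's martingale bound (ii) and the Pollaczek--Khinchine formula (vi). We include the proofs because we need constants that do not depend on $\rho$.

\begin{lem}\label{lem:queue}
Let $r\in[\delta\rho/2,2\rho]$. In this lemma, write $\lambda=\lambda(r)$, $\alpha=\alpha(r)$, $X=X_1^r$ and $W=W_1^r$. The following hold for all $a,u,U\ge0$.
\begin{enumerate}
\item[(i)] For $0<\theta\le\alpha$, $\E[e^{\theta X(0,u)}]\le e^{-u\theta(\alpha-\theta)/2}$. Also $\Pr[\sup_{v\ge U}X(0,v)\ge-a]\le e^{\alpha a/2-U\alpha^2/8}$.
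\item[(ii)] $e^{-\alpha(a+1)}\le\Pr[W(0)>a]=\Pr[\sup_{v\ge0}X(0,v)>a]\le e^{-\alpha a}$.
\item[(iii)] $\Pr[W(0)>a,\,W(u)>a]\le\Pr[W(0)>a]^2+2e^{-\alpha a-u\alpha^2/8}$.
\item[(iv)] For any interval $J$, $\Pr[\sup_JW>a]\le C(1+|J|/\rho^2)e^{-\alpha a}$. If $|J|\ge\rho^2$, this probability is at least $c\min\{1,\,e^{-\alpha a}|J|/\rho^2\}$.
\item[(v)] If $|J|\le K\rho^2$, then $\Pr[\inf_JW>a]\ge c_Ke^{-\alpha a}$, where $c_K>0$ depends on $K$ and $\delta$.
\item[(vi)] The chain $Q\mapsto(Q-1)^++\Poi(\lambda)$ has a stationary law with mean $r$ and $\Pr[Q>a]\le Ce^{-\alpha a}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $\E[e^{\theta X(0,u)}]=\exp(u\theta(\varphi(\theta)-\varphi(\alpha)))$ and $\varphi'\ge1/2$. For the second claim, apply the maximal inequality to the supermartingale $(e^{\alpha X(0,v)/2})_{v\ge U}$.

(ii) The equality follows by reversing time. The martingale $e^{\alpha X(0,v)}$ tends to $0$, and when $X$ first exceeds $a$, it is at most $a+1$. Optional stopping gives both bounds.

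(iii) We have $W(u)=\max\{W(0)+X(0,u),\,W'\}$, where $W':=\sup_{0\le v\le u}X(v,u)\le W(u)$. Both $W'$ and $X(0,u)$ are independent of $W(0)$. The event $\{W(0)>a,\,W'>a\}$ gives the first term. By (i) and (ii), the event $\{W(0)>a,\,W(0)+X(0,u)>a\}$ has probability at most
\[
\E\big[e^{\alpha(W(0)-a)/2}\,\mathbf 1_{W(0)>a}\big]\cdot e^{-u\alpha^2/8}\le2e^{-\alpha a-u\alpha^2/8}.
\]

(iv), (v) Let $G:=\sup_{0\le v\le K\rho^2}|X(0,v)|$, which is independent of $W(0)$. On this range, $|X(0,v)|\le|N_1(0,v]-v|+CK\rho$. So Doob's inequality gives $\E[e^{2\alpha G}]\le C_K$. On $[0,K\rho^2]$ we have $W(0)-G\le W\le W(0)+2G$. By (ii), on this interval,
\[
\Pr[\sup W>a]\le e^{-\alpha a}\,\E[e^{2\alpha G}]\qquad\text{and}\qquad\Pr[\inf W>a]\ge e^{-\alpha(a+1)}\,\E[e^{-\alpha G}].
\]
The second bound and Jensen's inequality give (v). The first, with $K=1$ and a union bound, gives the upper bound in (iv).

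For the lower bound in (iv), let $Y$ be the Lebesgue measure of $\{v\in J:W(v)>a\}$. By (ii) and (iii),
\[
\E[Y]\ge c|J|e^{-\alpha a}\qquad\text{and}\qquad\E[Y^2]\le\E[Y]^2+C|J|\rho^2e^{-\alpha a}.
\]
Now use $\Pr[Y>0]\ge\E[Y]^2/\E[Y^2]$.

(vi) The law of $Q:=\sup_{j\ge1}(N_1(-\lambda j,0]-(j-1))$ is stationary for the recursion. Since $Q\le W(0)+1$, the tail bound follows from (ii). Equating first moments in the recursion gives $\Pr[Q>0]=\lambda$. Equating second moments then gives $2(1-\lambda)\E[Q]=2\lambda-\lambda^2$. By~\eqref{eq:rates}, this means that $\E[Q]=r$.
\end{proof}

\subsection{A Simple Bound for the RBB Process}

\begin{lem}\label{lem:rise}
Let $R_i(b):=\max_{0\le s\le t\le b}(x_i^t-x_i^s)$. For every constant $a>0$ there is a constant $C_a$ such that, for any $x^0$ and any $b\ge0$,
\[
\E\big[e^{aR_i(b)/\rho}\big]\le\exp\big(C_a(1+b/\rho^2)\big).
\]
\end{lem}
\begin{proof}
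Add dummy throws so that each round has exactly $n$ throws. Let $\Sigma_j$ be the number of real and dummy throws that hit bin $i$ in the first $j$ rounds, minus $j$. This is a sum of $j$ independent centered $\mathrm{Bin}(n,1/n)$ variables. By~\eqref{eq:lindley}, $R_i(b)\le1+2\max_{j\le b}|\Sigma_j|$. For $\theta:=2a/\rho\le2a$, Doob's $L^2$ inequality applied to $e^{\pm\theta\Sigma_j/2}$ gives
\[
\E\Big[\max_{j\le b}e^{\pm\theta\Sigma_j}\Big]\le4\exp\big(b(e^{\pm\theta}-1\mp\theta)\big)\le4\exp(C_ab/\rho^2).\qedhere
\]
\end{proof}

\end{document}
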